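# A Short Proof of the Bilinear Parameterization Theorem for Singular Value Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalties on the singular values of a matrix can often be replaced by penalties on the column norms of its factors. Iglesias, Olsson and Valtonen Örnhag justified this by proving that a quasi-concave, non-decreasing function of the averaged squared column norms is minimized at a permutation of the singular values. Their proof combines a theorem on symplectic matrices, Birkhoff's theorem and a completion of rectangular matrices to square ones.

We give a proof that needs none of these and cites no matrix inequality. A separating hyperplane reduces the problem to a linear penalty with distinct weights. For such a penalty, two linear equations show that an optimal factorization is a singular value decomposition. The argument covers any number of columns at once and does not use the semi-continuity assumed in the original statement.

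## 1 Introduction

A common way to estimate a low rank matrix from linear measurements is to solve

$$\min_X\; f(\boldsymbol\sigma(X))+\|\mathcal AX-b\|^2, \tag{1}$$

where $f$ penalizes the vector $\boldsymbol\sigma(X)$ of singular values. This vector does not depend smoothly on $X$, which is an obstacle for second order methods. A remedy is to write $X=BC^T$ and replace $\boldsymbol\sigma(X)$ by the vector $\boldsymbol\gamma(B,C)$ with entries

$$\gamma_i(B,C)=\frac{\|B_i\|^2+\|C_i\|^2}{2}, \tag{2}$$

where $B_i$ and $C_i$ denote columns. One must then determine which penalty on $X$ the new objective represents. The main theorem of Iglesias, Olsson and Valtonen Örnhag [9, Theorem 1 and Corollary 1] gives the answer for quasi-concave, non-decreasing and lower semi-continuous $f$:

$$\min_{BC^T=X} f(\boldsymbol\gamma(B,C))=\min_{\Pi} f(\Pi\boldsymbol\sigma(X)), \tag{3}$$

with $\Pi$ ranging over permutation matrices. The purpose of this paper is to prove (3) by elementary means.

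### 1.1 Related Work and Contributions

For $f(x)=\sum_i x_i$, equation (3) is the familiar variational formula for the nuclear norm [14]. Separable concave penalties were treated in [17] using a subadditivity inequality for singular values, and a recent tensor version [18] also invokes a singular value inequality. Li *et al.* [12, Proposition 2] treat linear penalties through a matrix rearrangement inequality. The bilinear framework was extended to further penalties in [16].

The proof of (3) in [9] has three stages. First, when the number of columns equals the rank, $\boldsymbol\gamma$ is written as $M\boldsymbol\sigma$, and a theorem of Bhatia and Jain [2, Theorem 6] shows that $M$ dominates a doubly stochastic matrix. That theorem in turn rests on the Euler decomposition of symplectic matrices and on a further domination result. Second, Birkhoff's theorem [5] and an extreme point argument lead to a permutation. Third, additional columns are handled by completing rectangular matrices to square ones.

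The result can also be assembled from other theorems of matrix analysis. When the number of columns equals the rank, one can apply the symplectic Schur–Horn theorem [3] to $B^TB\oplus C^TC$. In general one can chain the Bhatia–Kittaneh inequality [4], Schur's theorem on diagonals [15] and the theorem of Birkhoff or Rado [13]. On these routes the cited theorems do the work.

Our proof uses the singular value decomposition (SVD), the existence of minima on compact sets, and the separation of a point from a closed convex set. It draws on two known ideas.

- *Distinct weights force minimizers to be diagonal.* This appears in Brockett [6] and in the work of Helmke, Moore and Perkins on balanced factorizations and realizations [7, 8]. Bao *et al.* [1] use it for regularized linear autoencoders. These are the closest precedents for Lemma 1.
- *Containment in a convex hull can be tested by minimizing linear functions.* This is a standard approach to the inclusion half of Kostant's convexity theorem [10]; see [11, Section 7.4] and also [13].

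Our contribution is to apply these ideas directly to the set of all factorizations of $X$. There they reduce the whole of (3) to a computation with two columns, with no rank condition on the factors.

## 2 Bilinear Penalties with Distinct Weights

Fix $X\in\mathbb R^{m\times n}$ of rank $r$ and a positive integer $p\ge r$. Let

$$\boldsymbol\sigma=(\sigma_1,\dots,\sigma_r,0,\dots,0)^T\in\mathbb R^p$$

list the singular values in non-increasing order. A *factorization* is a pair $B\in\mathbb R^{m\times p}$, $C\in\mathbb R^{n\times p}$ with $BC^T=\sum_i B_iC_i^T=X$. Inequalities between vectors are entrywise, and $\Pi$ always denotes a $p\times p$ permutation matrix.

Let $X=L\Sigma R^T$ be an SVD with $\Sigma$ of size $r\times r$. Every vector $\Pi\boldsymbol\sigma$ occurs as $\boldsymbol\gamma(B,C)$, namely for the factorization

$$B=\begin{bmatrix}L\sqrt\Sigma&0\end{bmatrix}\Pi^T,\qquad C=\begin{bmatrix}R\sqrt\Sigma&0\end{bmatrix}\Pi^T. \tag{4}$$

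We first show that for a linear penalty with distinct positive weights, nothing improves on the best of these.

**Lemma 1.** *If the entries of $a\in\mathbb R^p$ are positive and pairwise distinct, then every factorization satisfies $a^T\boldsymbol\gamma(B,C)\ge\min_\Pi a^T\Pi\boldsymbol\sigma$.*

*Proof.* The factorizations form a non-empty closed set. The function $a^T\boldsymbol\gamma$ is continuous, and its sublevel sets are bounded because all $a_i>0$. It therefore has a minimizer $(B,C)$ on this set, and it suffices to prove the inequality there.

For $i\ne j$ and $t\in\mathbb R$, replace $B_i$ by $B_i+tB_j$ and $C_j$ by $C_j-tC_i$. The result is again a factorization, since

$$(B_i+tB_j)C_i^T+B_j(C_j-tC_i)^T=B_iC_i^T+B_jC_j^T.$$

Hence the derivative of $a^T\boldsymbol\gamma$ at $t=0$ vanishes. This condition, and the one with $i$ and $j$ exchanged, read

$$a_i\,B_i^TB_j=a_j\,C_i^TC_j,\qquad a_j\,B_i^TB_j=a_i\,C_i^TC_j. \tag{5}$$

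Since $a_i^2\ne a_j^2$, they force $B_i^TB_j=C_i^TC_j=0$.

Thus both factors have orthogonal columns. After dropping zero terms and normalizing the vectors, $X=\sum_iB_iC_i^T$ is an SVD up to the order of its terms. The $p$ numbers $\|B_i\|\|C_i\|$ therefore form a vector $\Pi\boldsymbol\sigma$. Finally, $\gamma_i\ge\|B_i\|\|C_i\|$ gives $a^T\boldsymbol\gamma\ge a^T\Pi\boldsymbol\sigma$. ∎

### 2.1 Separation and Optimality

To pass to general penalties, consider

$$\mathcal K=\operatorname{conv}\{\Pi\boldsymbol\sigma:\ \Pi\text{ a permutation}\}+\mathbb R^p_{\ge0}.$$

This set is convex, and it is closed as the sum of a compact set and a closed set. We use the separation theorem in the following form: if $x$ lies outside a non-empty closed convex subset of $\mathbb R^p$, there is an $a\in\mathbb R^p$ with $a^Tx<a^Ty$ for all $y$ in that subset.

**Lemma 2.** *Every factorization satisfies $\boldsymbol\gamma(B,C)\in\mathcal K$.*

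*Proof.* Otherwise, choose $a$ with $a^T\boldsymbol\gamma<a^Ty$ for all $y\in\mathcal K$. Any coordinate of $y$ can be increased without bound within $\mathcal K$, so $a\ge0$. The finitely many strict inequalities $a^T\boldsymbol\gamma<a^T\Pi\boldsymbol\sigma$ survive a small perturbation of $a$ that makes its entries positive and distinct. This contradicts Lemma 1. ∎

Now let $f$ be defined on $\mathbb R^p_{\ge0}$. Suppose that it is *quasi-concave*, meaning that the sets $\{f\ge\alpha\}$ are convex, and *non-decreasing*, meaning that $x\le y$ implies $f(x)\le f(y)$. Put $\alpha=\min_\Pi f(\Pi\boldsymbol\sigma)$.

The set $\{f\ge\alpha\}$ contains every $\Pi\boldsymbol\sigma$. By quasi-concavity it contains their convex hull, and by monotonicity it contains $\mathcal K$. Lemma 2 then gives $f(\boldsymbol\gamma(B,C))\ge\alpha$ for every factorization, and (4) with a minimizing $\Pi$ gives equality. We have proved the main result.

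**Theorem 1.** *Let $p\ge\operatorname{rank}X$ and let $f$ be quasi-concave and non-decreasing on $\mathbb R^p_{\ge0}$. Over all factorizations of $X$ with $p$ columns,*

$$\min_{BC^T=X}f(\boldsymbol\gamma(B,C))=\min_\Pi f(\Pi\boldsymbol\sigma),$$

*and the minimum is attained by a factorization of the form (4).*

## 3 Square and Non-square Matrices

The statements in [9] are phrased in terms of matrices $V,H\in\mathbb R^{r\times p}$, with the cases $p=r$ and $p>r$ treated separately. With $\odot$ denoting the entrywise product, the problem there is

$$\min_{\boldsymbol\gamma,V,H} f(\boldsymbol\gamma)\quad\text{s.t.}\quad \boldsymbol\gamma=\tfrac12\,(V^T\odot V^T+H^T\odot H^T)\,(\sigma_1,\dots,\sigma_r)^T,\quad VH^T=I_r. \tag{6}$$

For feasible $V$ and $H$, the pair $B=L\sqrt\Sigma\,V$, $C=R\sqrt\Sigma\,H$ is a factorization of $X$. It has

$$\gamma_j(B,C)=\tfrac12\sum_{i=1}^r\sigma_i\,(v_{ij}^2+h_{ij}^2),$$

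which is the vector in (6). So (6) minimizes over a subset of the factorizations in Theorem 1. The choices $V=H=\begin{bmatrix}I_r&0\end{bmatrix}\Pi^T$ show that this subset includes all the factorizations (4). We therefore obtain both Theorem 1 and Corollary 1 of [9], without lower semi-continuity.

**Corollary 1.** *Let $p\ge r$ and let $f$ be quasi-concave and non-decreasing on $\mathbb R^p_{\ge0}$. Then (6) has an optimal solution $\boldsymbol\gamma^*=\Pi_{p\times r}(\sigma_1,\dots,\sigma_r)^T$, where $\Pi_{p\times r}$ consists of the first $r$ columns of a permutation matrix.*

## 4 Weighted Nuclear Norms

Let $0\le a_1\le\dots\le a_p$, where ties and zeros are now allowed. Theorem 1 applies to $f(x)=a^Tx$. If $i<j$ and $x_i<x_j$, exchanging these two entries changes $a^Tx$ by $(a_i-a_j)(x_j-x_i)\le0$. Sorting $\Pi\boldsymbol\sigma$ by such exchanges shows that $\Pi=I$ is optimal, so

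$$\min_{BC^T=X}a^T\boldsymbol\gamma(B,C)=a^T\boldsymbol\sigma(X).$$

The data term in (1) depends only on the product $BC^T$, and these products are exactly the matrices of rank at most $p$. Minimizing first over the factorizations of each $X$ yields the equivalence on which the algorithm of [9] is based.

**Corollary 2.** *If $0\le a_1\le\dots\le a_p$ and $B$, $C$ have $p$ columns, then*

$$\inf_{B,C}\Big(a^T\boldsymbol\gamma(B,C)+\|\mathcal A(BC^T)-b\|^2\Big)=\inf_{\operatorname{rank}X\le p}\Big(a^T\boldsymbol\sigma(X)+\|\mathcal AX-b\|^2\Big).$$

*A minimizer $(B,C)$ on the left gives the minimizer $BC^T$ on the right. A minimizer $X$ on the right gives one on the left through (4) with $\Pi=I$. For $p=\min(m,n)$ the rank constraint is vacuous.*

## 5 Conclusions

We have proved the bilinear parameterization theorem of [9] from the two equations (5) and a separating hyperplane. Because the proof perturbs the factors themselves, it never inverts a matrix, and extra columns need no separate treatment. It also covers factors with columns outside the column or row space of $X$, which the parameterization (6) omits. Compactness is used only for linear penalties, which is why $f$ needs no continuity assumption.
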